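\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm, bm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\title[A short proof of the convergence rate of APM]{A short proof of the exact convergence rate of alternating projections for an affine subspace and the second-order cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ochiai, Sekiguchi and Waki determined the convergence rate of the alternating projection method (APM) for an affine subspace that touches the second-order cone without entering its interior. The rate is linear if the two sets share only the origin. Otherwise it is $\Theta(k^{-1/2})$, unless the first iteration lands at the origin. We give a short, self-contained proof of this theorem, including its asymptotic constants. The Lagrange multiplier of the projection onto the cone yields an exact expression for the decrease of the squared error in one iteration, and this one expression settles both sublinear cases. The proof uses no parametrization of the subspace, no explicit formula for the projection and no series expansion.
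\end{abstract}

\maketitle

\section{Introduction and summary}

The alternating projection method (APM) looks for a common point of two sets by projecting onto each of them in turn. For intersecting closed convex sets in a Euclidean space it always converges, and the rate is linear if one set meets the interior of the other; see \cite{GPR, BB}. Without such a condition, upper bounds on the rate can be derived from H\"older error bounds. This is done in \cite{BLY} for sets defined by convex polynomials, and in \cite{DLW} for the positive semidefinite cone.

Matching lower bounds have been obtained for special pairs of sets. Planar examples are studied in \cite{BDNP}, and a line touching a semialgebraic convex set is studied in \cite{OSW21}. Ochiai, Sekiguchi and Waki \cite[Theorem 3.1]{OSW24} settled the problem for the second-order cone $\K$ and an affine subspace $H$ of any dimension that meets $\K$ only on its boundary. The rate is linear when (i) $H\cap\K$ is the origin. It is $\Theta(k^{-1/2})$ when $H\cap\K$ is (ii) a nonzero point or (iii) a half-line, except that in (iii) some initial points are sent directly to the origin.

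Their proof takes a different route in each case. Case (i) is deduced from linear regularity and a general convergence theorem. In (ii), the spectral formula for the projection onto $\K$ is written in an orthonormal basis of $H$ and expanded near the limit. In (iii), another basis gives a coupled recursion, whose two components are estimated separately. These computations are supported by a five-part lemma on the position of $H$ and a four-part lemma on real sequences \cite[Lemmas 2.3 and 2.4]{OSW24}. We know of no other proof of the whole theorem.

\subsection*{Purpose and contributions}
Our purpose is to give a simpler proof of this result, which is stated below as Theorem~\ref{thm:main}. Let $\{\bm u_k\}$ be the sequence of the APM, let $\bm u_*$ be its limit, and let $\theta_k$ be the angle between $\bm u_k-\bm u_*$ and $\bm u_*$. We show that, whenever $\bm u_*\ne\bm0$,
\begin{equation}\label{eq:mean}
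\frac{\|\bm u_*\|^2}{k\,\|\bm u_k-\bm u_*\|^2}=\frac1k\sum_{j=0}^{k-1}\sin^4\theta_j+o(1)\qquad(k\to\infty).
\end{equation}
This formula comes from three identities between inner products (Lemma~\ref{lem:step}). The lower bound on the error is then simply $\sin\theta_j\le1$. For the upper bound, we observe that $\sin\theta_j$ is bounded away from zero in (ii) and tends to one in (iii). Case (i) is a compactness argument.

The theorem and its constants are due to \cite{OSW24}. Our contribution is the common treatment of (ii) and (iii) through Lemma~\ref{lem:step} and \eqref{eq:mean}. The other ingredients are known. Fej\'er monotonicity and its use for linear convergence are classical \cite{GPR, BB}. Lagrange multipliers are used to describe projections in \cite[Lemma 2.1]{OSW21}, where the resulting equations are solved by power series. Taking reciprocals and averaging is a standard device, found in \cite[Section 2]{BDNP}, \cite[Lemma 3.1]{OSW21} and \cite{OSW24}. The step that excludes finite termination is close to a general dichotomy for convex sets \cite[Theorem 5.2]{LTT}. We do not invoke results from these papers. The proof relies only on the textbook facts recalled in Section~\ref{sec:notation}.

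\subsection*{Future work}
We do not treat the two examples in \cite[Section 4]{OSW24}, which concern a product of two cones. For a product there is one multiplier for each factor, but the tangency in Lemma~\ref{lem:tangent}\ref{T1} need not hold factor by factor. It would be interesting to find a substitute for Lemma~\ref{lem:step} in that setting.

\subsection*{Organization}
Section~\ref{sec:prelim} fixes the notation and states two elementary lemmas, which are proved in Appendix~\ref{app}. Section~\ref{sec:rate} states the theorem, derives \eqref{eq:mean}, and goes through the three cases.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation and symbols}\label{sec:notation}
Let $n\ge1$. For $\bm x=(a;\bm z)\in\R\times\R^n$, put
\[
h(\bm x)=a,\qquad \hat{\bm x}=(a;-\bm z),\qquad q(\bm x)=\bm x^T\hat{\bm x}=a^2-\|\bm z\|^2 .
\]
The linear map $\bm x\mapsto\hat{\bm x}$ is symmetric and orthogonal, and
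\begin{equation}\label{eq:hat}
\bm x^T\bm y+\bm x^T\hat{\bm y}=2h(\bm x)h(\bm y).
\end{equation}
The second-order cone is the self-dual closed convex cone $\K=\{(a;\bm z):\|\bm z\|\le a\}$. Its nonzero points lie in the open half-space $h>0$. In this half-space, $\K$, its interior $\inte\K$ and its boundary $\bd\K$ are given by $q\ge0$, $q>0$ and $q=0$, respectively. We write $C(\bm d)=\{\alpha\bm d:\alpha\ge0\}$.

Let $P_A$ denote the projection onto a closed convex set $A$. The point $\bm v=P_\K(\bm u)$ is characterized among the points of $\K$ by
\begin{equation}\label{eq:vi}
(\bm u-\bm v)^T(\bm y-\bm v)\le0\qquad(\bm y\in\K).
\end{equation}
In particular, by self-duality, $P_\K(\bm u)=\bm0$ if and only if $-\bm u\in\K$. If $H$ is an affine subspace and $L=H-H$ is the parallel linear subspace, then
\begin{equation}\label{eq:PH}
P_H(\bm u+\bm x)=\bm u+P_L\bm x\qquad(\bm u\in H,\ \bm x\in\R^{n+1}).
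\end{equation}
We also use the Lagrange multiplier rule for one inequality constraint: if $f$ and $g$ are continuously differentiable, $\bm v$ is a local minimizer of $f$ subject to $g\ge0$, and $\nabla g(\bm v)\ne\bm0$, then $\nabla f(\bm v)=\mu\nabla g(\bm v)$ for some $\mu\ge0$.

\subsection{Intersection of the affine subspace and the cone}
The following assumption is in force throughout. It implies $H\cap\K=H\cap\bd\K$.

\begin{assumption}\label{ass}
The affine subspace $H\subset\R^{n+1}$ satisfies $H\cap\K\ne\emptyset$ and $H\cap\inte\K=\emptyset$.
\end{assumption}

The first lemma expresses that $\hat{\bm x}$ is the inner normal of $\K$ at a nonzero boundary point $\bm x$.

\begin{lemma}\label{lem:tangent}
Let $\bm u\in H$.
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item\label{T1} If $\bm s\in H\cap\K$ is nonzero, then $P_L\hat{\bm s}=\bm0$ and $\hat{\bm s}^T\bm u=0$.
\item\label{T2} If $\bm v=P_\K(\bm u)$ is nonzero, then $\bm v^T\hat{\bm v}=0$ and $\bm u=\bm v-\mu\hat{\bm v}$ for some $\mu\ge0$.
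\end{enumerate}
\end{lemma}

\subsection{Lemma for convergence}
As in \cite{OSW24}, the APM starts from a point $\bm u_0\in H\setminus\K$. Its iterates are
\begin{equation}\label{eq:apm}
\bm v_k=P_\K(\bm u_k),\qquad\bm u_{k+1}=P_H(\bm v_k)\qquad(k=0,1,\ldots).
\end{equation}
The second lemma is the usual Fej\'er monotonicity.

\begin{lemma}\label{lem:fejer}
For every $\bm s\in H\cap\K$ and every $k$,
\begin{equation}\label{eq:fejer}
\|\bm u_{k+1}-\bm s\|^2\le\|\bm u_k-\bm s\|^2-\dist(\bm u_k,\K)^2 .
\end{equation}
Moreover, $\{\bm u_k\}$ and $\{\bm v_k\}$ converge to the same point $\bm u_*\in H\cap\K$.
\end{lemma}

\section{Convergence rate of the alternating projection method}\label{sec:rate}

The following statement is \cite[Theorem 3.1]{OSW24}, together with the constants and the exceptional initial points found in the course of its original proof.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\{\bm u_k\}$ be given by \eqref{eq:apm} with $\bm u_0\in H\setminus\K$. Let $\bm u_*$ be its limit, and put $r_k=\|\bm u_k-\bm u_*\|$.
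\begin{enumerate}[label=\textup{(\arabic*)}]
\item\label{M1} If $H\cap\K=\{\bm0\}$, then there is $\rho\in[0,1)$ such that $r_{k+1}\le\rho\,r_k$ for all $k$.
\item\label{M2} If $H\cap\K=\{\bm u_*\}$ and $\bm u_*\ne\bm0$, then $r_k=\Theta(k^{-1/2})$. More precisely, the angle $\varphi\in[0,\pi/2]$ between $\bm u_*$ and $L$ is positive, and
\[
\|\bm u_*\|\le\liminf_{k\to\infty}\sqrt k\,r_k\le\limsup_{k\to\infty}\sqrt k\,r_k\le\frac{\|\bm u_*\|}{\sin^2\varphi}.
\]
If $H$ is a line, then $\sqrt k\,r_k\to\|\bm u_*\|/\sin^2\varphi$.
\item\label{M3} Suppose that $H\cap\K=C(\bm d)$ with $\bm d\in\bd\K\setminus\{\bm0\}$. If $-\bm u_0\in C(\bm d)$, then $\bm u_1=\bm0$. Otherwise $\bm u_*\ne\bm0$ and $\sqrt k\,r_k\to\|\bm u_*\|$, so that $r_k=\Theta(k^{-1/2})$.
\end{enumerate}
\end{theorem}

\subsection{One iteration and the asymptotic formula}
We begin with the part of the proof that \ref{M2} and \ref{M3} share.

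\begin{lemma}\label{lem:step}
Let $\bm s\in H\cap\K$, $\bm u\in H$ and $\bm v=P_\K(\bm u)$. Suppose that $\bm s$ and $\bm v$ are nonzero, and write $\bm u=\bm v-\mu\hat{\bm v}$ as in \ref{T2}. Then
\begin{align}
\bm s^T\hat{\bm v}&=\mu\,\bm s^T\bm v,\label{eq:I1}\\
\dist(\bm u,\R\bm s)^2&=2\mu\|\bm v\|^2,\label{eq:I2}\\
\|\bm u-\bm s\|^2-\|P_H(\bm v)-\bm s\|^2&=\mu^2\bigl(2\bm v^T(\bm v+\bm s)-\|P_L\hat{\bm v}\|^2\bigr).\label{eq:I3}
\end{align}
\end{lemma}

\begin{proof}
By \ref{T1}, $0=\hat{\bm s}^T(\bm v-\mu\hat{\bm v})=\bm s^T\hat{\bm v}-\mu\,\bm s^T\bm v$, which is \eqref{eq:I1}.

Since $\bm u$ and $\bm s$ are orthogonal to $\hat{\bm s}$, \eqref{eq:hat} gives $\bm u^T\bm s=2h(\bm u)h(\bm s)$ and $\|\bm s\|^2=2h(\bm s)^2$. Hence
\[
\dist(\bm u,\R\bm s)^2=\|\bm u\|^2-\frac{(\bm u^T\bm s)^2}{\|\bm s\|^2}=\|\bm u\|^2-2h(\bm u)^2=-\bm u^T\hat{\bm u}.
\]
As $\bm v^T\hat{\bm v}=0$, the last term is $-(\bm v-\mu\hat{\bm v})^T(\hat{\bm v}-\mu\bm v)=2\mu\|\bm v\|^2$. This proves \eqref{eq:I2}.

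Finally, $P_H(\bm v)-\bm s=(\bm u-\bm s)+\mu P_L\hat{\bm v}$ by \eqref{eq:PH}. Taking squared norms yields \eqref{eq:I3}, because $\bm u-\bm s\in L$ and \eqref{eq:I1} give
\[
(\bm u-\bm s)^TP_L\hat{\bm v}=\bm u^T\hat{\bm v}-\bm s^T\hat{\bm v}=-\mu\,\bm v^T(\bm v+\bm s).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:mean}
Suppose that $\bm u_*\ne\bm0$. Then $r_k>0$ for all $k$, so the angle $\theta_k\in[0,\pi]$ between $\bm u_k-\bm u_*$ and $\bm u_*$ is defined, and \eqref{eq:mean} holds.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:step} with $\bm s=\bm u_*$ and $\bm u=\bm u_k$.

Suppose that $\bm u_{k+1}=\bm u_*$ for some $k$. Then $\bm u_*-\bm v_k$ is orthogonal to $\bm u_k-\bm u_*\in L$, and \eqref{eq:vi} gives
\[
\|\bm u_*-\bm v_k\|^2=(\bm u_k-\bm v_k)^T(\bm u_*-\bm v_k)\le0 .
\]
Thus $\bm v_k=\bm u_*\ne\bm0$, and \eqref{eq:I1} reads $0=\mu\|\bm u_*\|^2$. So $\mu=0$ and $\bm u_k=\bm u_*$. Repeating this argument leads to $\bm u_0=\bm u_*\in\K$, a contradiction. Hence $r_k>0$ for all $k$.

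Since $\bm v_k\to\bm u_*$, we have $\bm v_k\ne\bm0$ for large $k$. For these $k$, \eqref{eq:I2} says that $\mu=r_k^2\sin^2\theta_k/(2\|\bm v_k\|^2)$, and \eqref{eq:I3} becomes
\[
r_k^2-r_{k+1}^2=c_k\,r_k^4\sin^4\theta_k,\qquad
c_k=\frac{2\bm v_k^T(\bm v_k+\bm u_*)-\|P_L\hat{\bm v}_k\|^2}{4\|\bm v_k\|^4}.
\]
Here $c_k\to\|\bm u_*\|^{-2}$, because $P_L\hat{\bm u}_*=\bm0$ by \ref{T1}. As $r_k\to0$, it follows that
\[
\frac1{r_{k+1}^2}-\frac1{r_k^2}=\frac{c_k\sin^4\theta_k}{1-c_kr_k^2\sin^4\theta_k}=\frac{\sin^4\theta_k}{\|\bm u_*\|^2}+o(1).
\]
Summation gives $\|\bm u_*\|^2/r_k^2=\sum_{j<k}\sin^4\theta_j+o(k)$, which is \eqref{eq:mean}.
\end{proof}

\subsection{Case 1: $H\cap\K=\{\bm0\}$}
Here $H$ is a linear subspace. The continuous function $\dist(\cdot,\K)$ is positive on the unit sphere of $H$, so it has a minimum $c\in(0,1]$ there. By positive homogeneity, $\dist(\bm u_k,\K)\ge c\|\bm u_k\|$. Now \eqref{eq:fejer} with $\bm s=\bm0$ gives $r_{k+1}^2\le(1-c^2)r_k^2$. This proves \ref{M1}.

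\subsection{Case 2: $H\cap\K=\{\bm u_*\}$ and $\bm u_*\ne\bm0$}
We have $\bm u_*\notin L$, since otherwise $2\bm u_*$ would be a second point of $H\cap\K$. Thus $\varphi>0$. Since $\bm u_k-\bm u_*\in L$,
\[
\sin\varphi\le\sin\theta_k\le1,
\]
with equality on the left when $L$ is one-dimensional. Inserting this in \eqref{eq:mean} proves \ref{M2}.

\subsection{Case 3: $H\cap\K=C(\bm d)$}
Here $H=L$. Hence $\bm v_0=\bm0$ if and only if $-\bm u_0\in H\cap\K=C(\bm d)$, and in that event $\bm u_1=\bm0$. Assume from now on that $\bm v_0\ne\bm0$.

For every $\bm s\in C(\bm d)$ and every $k$,
\begin{equation}\label{eq:mono}
\bm s^T\bm u_{k+1}=\bm s^T\bm v_k\ge\bm s^T\bm u_k .
\end{equation}
The equality holds because $\bm s\in L$, and the inequality is \eqref{eq:vi} with $\bm y=\bm v_k+\bm s$. Applying \eqref{eq:I1} with $\bm s=\bm d$ and $\bm u=\bm u_0$, and then \eqref{eq:hat}, we find
\[
(1+\mu)\,\bm d^T\bm v_0=\bm d^T\bm v_0+\bm d^T\hat{\bm v}_0=2h(\bm d)h(\bm v_0)>0 .
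\]
Therefore $\bm d^T\bm u_*\ge\bm d^T\bm u_1=\bm d^T\bm v_0>0$. In particular $\bm u_*\ne\bm0$, and Proposition~\ref{prop:mean} applies.

By \eqref{eq:mono} with $\bm s=\bm u_*$, we have $\bm u_*^T\bm u_k\le\|\bm u_*\|^2$. By \eqref{eq:fejer} with $\bm s=\bm0$, we have $\|\bm u_k\|\ge\|\bm u_*\|$. Consequently,
\[
0\le2\bm u_*^T(\bm u_*-\bm u_k)=r_k^2+\|\bm u_*\|^2-\|\bm u_k\|^2\le r_k^2 .
\]
Thus $|\cos\theta_k|\le r_k/(2\|\bm u_*\|)\to0$, and the right-hand side of \eqref{eq:mean} tends to $1$. This proves \ref{M3} and completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
In \cite{OSW24}, the constants of Case 2 are expressed through the first row $\bm b^T$ of a matrix $\bm B$ whose columns form an orthonormal basis of $L$. By \ref{T1}, $\bm B^T\bm u_*=\bm B^T(\bm u_*+\hat{\bm u}_*)=2h(\bm u_*)\bm b$. Since $\|\bm u_*\|=\sqrt2\,h(\bm u_*)$, we obtain $\sin^2\varphi=1-2\|\bm b\|^2$. So the bounds in \ref{M2} are those of \cite[Theorem 3.2]{OSW24}. For a line, the normalizing factor in that statement is printed with exponent $2$, but the recursion in its proof gives exponent $1$, in agreement with \ref{M2}. The limit in \ref{M3} agrees with the one computed in the proof of \cite[Theorem 3.3]{OSW24}.
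\end{remark}

\appendix
\section{Proofs of Lemmas~\ref{lem:tangent} and \ref{lem:fejer}}\label{app}

\subsection{Proof of Lemma~\ref{lem:tangent}}
\ref{T1}: We have $h(\bm s)>0$ and $q(\bm s)=0$. Let $\bm w\in L$. Since $H$ misses $\inte\K$,
\[
q(\bm s+\tau\bm w)=2\tau\,\hat{\bm s}^T\bm w+\tau^2q(\bm w)\le0
\]
for all sufficiently small $\tau$ of either sign. Hence $\hat{\bm s}^T\bm w=0$. It follows that $P_L\hat{\bm s}=\bm0$ and $\hat{\bm s}^T\bm u=\hat{\bm s}^T\bm s=0$.

\ref{T2}: If $\bm v$ were in $\inte\K$, then $\bm u=\bm v$ would belong to $H\cap\inte\K$. So $q(\bm v)=0$. Since $h(\bm v)>0$, the point $\bm v$ is a local minimizer of $\|\bm x-\bm u\|^2$ subject to $q(\bm x)\ge0$, and $\nabla q(\bm v)=2\hat{\bm v}\ne\bm0$. The multiplier rule gives $\bm v-\bm u=\mu\hat{\bm v}$ with $\mu\ge0$.\qed

\subsection{Proof of Lemma~\ref{lem:fejer}}
By \eqref{eq:PH} and \eqref{eq:vi},
\[
\|\bm u_{k+1}-\bm s\|^2\le\|\bm v_k-\bm s\|^2\le\|\bm u_k-\bm s\|^2-\|\bm u_k-\bm v_k\|^2,
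\]
which is \eqref{eq:fejer}. Hence $\{\bm u_k\}$ is bounded and $\bm u_k-\bm v_k\to\bm0$, so $\{\bm u_k\}$ has a cluster point $\bm u_*\in H\cap\K$. Taking $\bm s=\bm u_*$ shows that $\|\bm u_k-\bm u_*\|$ is nonincreasing. Therefore $\bm u_k\to\bm u_*$, and also $\bm v_k\to\bm u_*$.\qed

\end{document}
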